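# Near-optimal parameters of the generalized symmetric SOR method for any fixed number of blocks

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F10, 65F35

**Keywords:** Relaxation parameters; Generalized symmetric SOR method; Block linear system; Alternating projections; Convergence

## Abstract

For two blocks, suitable relaxation parameters reduce the number of SOR-type steps from the order of the condition number $\kappa$ to the order of $\sqrt\kappa$. We prove that nearly the same gain is possible for every symmetric positive definite system with any fixed number $p$ of blocks. For each $\varepsilon>0$, there is a random sequence of $C_{p,\varepsilon}\kappa^{1/2+\varepsilon}$ scalar parameters that halves the expected squared energy error. Its distribution depends only on $p$, $\varepsilon$ and $\kappa$, and the exponent $1/2$ cannot be lowered. The parameters change from step to step and include very large negative values. The result concerns exact arithmetic, and its constants are far too large for practical use.

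## 1. Introduction

Consider the block linear system

$$
Ax=b,\qquad A=(A_{ij})_{i,j=1}^p, \tag{1.1}
$$

where $A$ is real, symmetric and positive definite. Let $D=\operatorname{diag}(A_{11},\dots,A_{pp})$, and suppose that $\lambda_{\min}(D^{-1}A)\ge1/\kappa$. The least such $\kappa$ is the condition number of $D^{-1}A$, up to a factor $p$. A relaxation of block $j$ is the update

$$
x_j\leftarrow x_j+\omega A_{jj}^{-1}(b-Ax)_j. \tag{1.2}
$$

A step of the generalized symmetric SOR (GSSOR) method is a forward and a backward sweep of such updates, with one parameter for each block.

For consistently ordered matrices, Young's theory reduces the number of SOR sweeps from order $\kappa$ to order $\sqrt\kappa$. Kahan extended part of this theory to Stieltjes matrices, see [1]. For augmented systems, a square-root rate is attained by the GSOR method [2]. Chao, Zhang and Lu [4] optimized the two parameters of the GSSOR method of [3] and found the same convergence factor, which is shared by a whole class of related methods [5]. Optimal parameters are also known for alternating projections onto two subspaces and for block descent with two orthonormalized blocks [6,7].

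Peng and Yin [7] point out the difficulty of going beyond two blocks. For a general matrix (1.1) and fixed $p$, the standard bound is $O(\kappa)$ sweeps [8]. Chebyshev, conjugate gradient and momentum acceleration [1,9] improve on it by storing and combining additional vectors. It is therefore natural to ask whether the square-root rate in [4] needs two blocks, or whether relaxation parameters alone can always produce it.

In this paper we show that, for fixed $p$ and in exact arithmetic, variable parameters produce it up to a factor $\kappa^\varepsilon$. No consistent ordering, sparsity, sign condition or bound on the angles between blocks is assumed. The finite-step bound holds in expectation. A single deterministic sequence attains the corresponding asymptotic rate. To our knowledge, no published result gives an exponent below $1$ for the updates (1.2) in this generality.

Several tools have precedents. Computing by products of simple matrices, and by limits of such products, comes from algebraic complexity [12,13]. Polynomial transformation of singular values by two projections is used in [14], and randomly placed spectral thresholds in [15]. Random and negative step sizes have been used for other methods in [10,11].

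## 2. Near-optimal parameters of the block GSSOR method

Let $I_j$ be the injection of block $j$, and let $P_j=I_jA_{jj}^{-1}I_j^TA$. These projections are orthogonal in the $A$-inner product, and $\sum_jP_j=D^{-1}A$. The update (1.2) multiplies the error by $I-\omega P_j$.

A *word* is a product of factors $I-\omega P_j$ with $\omega\le1$. Each such factor is one GSSOR step: choose $\omega_j(2-\omega_j)=\omega$ and set the other parameters to zero.

From now on, $P_1,\dots,P_p$ are arbitrary orthogonal projections on a finite-dimensional Euclidean space. Norms and transposes refer to its inner product. **All constructions, constants and approximations are uniform in the projections and in the dimension.** We write $P^\perp=I-P$ and $\operatorname{ad}_MX=[M,X]=MX-XM$. An operator $Y$ is a *$P$-row* if $Y=PYP^\perp$. A *row system* is a column $Y=(Y_1;\dots;Y_p)$ in which $Y_j$ is a $P_j$-row of norm at most $1$.

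The plan is to build row systems that respond more and more strongly to slowly converging errors. One cycle gains a large constant factor. It uses $Y_j$ only slightly more often than this factor to form the new $Y_j$, although it uses $Y_1,\dots,Y_{j-1}$ very often. The cost recurrence is then triangular, so only its diagonal affects the exponent.

### 2.1. Formulas and words

A *formula* is built from the $P_j$, each of size $1$, by the following operations, with the indicated sizes:

$$
\begin{gathered}
s(\alpha X)=s(X^T)=s(X),\qquad s(X+X')=s(X)+s(X'),\\
s\big(q(\operatorname{ad}_M)X\big)=(d+1)s(X)+2d\,s(M).
\end{gathered}
$$

Here $\alpha$ is real and $q$ is a real polynomial of degree $d$.

**Lemma 2.1.** *If $X$ is a formula, then $I+P_jXP_j^\perp$ is a uniform limit of words with at most $s(X)+2$ factors.*

**Proof.** We show by induction that, for every $\eta>0$ and all small $|h|$, there is a word $\mathcal W_h^X$ with at most $s(X)$ factors, all with $\omega<1$, such that

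$$
\|\mathcal W_h^X-I-hX\|\le\eta|h|.
$$

For $P_j$ take $I+hP_j$. Multiples, sums and transposes correspond to rescaling $h$, concatenating and reversing.

For the last operation, fix $g=\mathcal W_{h'}^M$. Its inverse is a word of the same length. The map $\mathcal D:X\mapsto(gXg^{-1}-X)/h'$ can be made arbitrarily close to $\operatorname{ad}_M$. Expand $q(\mathcal D)X=\sum_{i=0}^dc_ig^iXg^{-i}$. If the words for $X$ are then chosen accurately enough,

$$
\mathcal W^X_{c_0h}\,g\,\mathcal W^X_{c_1h}\,g\cdots g\,\mathcal W^X_{c_dh}\,g^{-d}
$$

has the required accuracy and length.

Finally, let $h>0$ and $S=I+(h^{-1}-1)P_j$. Then $S\mathcal W_h^XS^{-1}=I+P_jXP_j^\perp+O(\eta)+O(h)$. $\square$

We use three families of formulas.

**(F1)** If $r^2=r$, the corners $rX(I-r)$ and $(I-r)Xr$ equal $\frac12(\operatorname{ad}_r^2\pm\operatorname{ad}_r)X$. Hence conjugation by $I-\omega r$, with $\omega\ne1$, has size $O(s(X)+s(r))$.

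**(F2)** Let $V$ and $X$ be $P$-rows. Then

$$
Vq(V^TV)=q\big(\tfrac12\operatorname{ad}_{[V,V^T]}\big)V,
$$

which has size $O(1+\deg q)s(V)$. For $h(t)=tq(t)$, put

$$
M_h=h(VV^T)-h(V^TV)=[Vq(V^TV),V^T].
$$

We have $\operatorname{ad}_{M_h}X=h(VV^T)X+Xh(V^TV)$. Thus, for $f=1+h$,

$$
f(VV^T)Xf(V^TV)=X+\operatorname{ad}_{M_h}X+\tfrac12\big(\operatorname{ad}_{M_h}^2-\operatorname{ad}_{M_{h^2}}\big)X.
$$

This has size $O(s(X)+\deg f\cdot s(V))$. The degree does not multiply $s(X)$.

**(F3)** For idempotents $r,r'$, the operator $\Delta=(r-r')^2$ commutes with both, and

$$
(I-2r)\Delta=r'-r-\operatorname{ad}_r^2r'.
$$

Commutation with this operator multiplies the two corners of $r'$ by $\mp2\Delta$. So $q(\Delta)$ times either corner has size $O(1+\deg q)(s(r)+s(r'))$.

For $r'=r^T$ we have $\Delta\le0$ and $rr^Tr=(I-\Delta)r$. The orthogonal projection with the same kernel as $r$ is therefore

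$$
\operatorname{orth}(r)=(I-\Delta)^{-1}r^Tr=r+(I-\Delta)^{-1}(I-r)r^Tr.
$$

Replacing the last inverse by a polynomial gives an exact idempotent with the same kernel. If $\|r\|$ is bounded, accuracy $\delta$ needs size $O(\log(2/\delta))s(r)$.

### 2.2. Slow amplification

For columns of operators, write $X\prec_CE$ if $X=SE$ with $\|S\|\le C$. Equivalently, $\|Xv\|\le C\|Ev\|$ for all $v$. We omit constants that do not matter. Put

$$
|e|_E=\inf\{\|u\|:E^Tu=e\}.
$$

We say that $E\to E'$ has *type* $(\beta,a)$ if

$$
E=S_1E'+ES_2E',\qquad \|S_1\|\le\beta,\quad\|S_2\|\le a.
$$

Equivalently, some operator $\Gamma$ satisfies $E\Gamma\prec_\beta E'$ and $I-\Gamma\prec_aE'$. Substitution gives four consequences.

- **(T1)** If $E'\to E''$ has type $(\beta',a')$, then $E\to E''$ has type $(\beta\beta',a'+a\beta')$.
- **(T2)** If $X\prec_ME$, then $X\to E'$ has type $(M\beta,a)$, and $X\prec_{M\beta+a\|X\|}E'$.
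- **(T3)** If $E'\prec_\lambda E''$, then $E\to E''$ has type $(\lambda\beta,\lambda a)$.
- **(T4)** For all $e$, $|e|_{E'}\le\beta|e|_E+a\|e\|$.

For $\rho\ge2$, let $f_\rho(t)=(1+\rho^2t)^{-1/2}$. The function $(1-f_\rho(t))/t$ is analytic off $(-\infty,-\rho^{-2}]$. Truncating its Chebyshev series on $[0,L^2]$, where $L\ge2$, gives a polynomial $f$ of degree $O(\rho L\log(\rho L))$ with $|f(t)-f_\rho(t)|\le t/(4\rho L^3)$ on that interval.

We call both $f$ and $f_\rho$ *$\rho$-filters*. For either one, if $\|V\|\le L$ and $W=\rho Vf(V^TV)$, then

$$
0<f(V^TV)\le2I,\qquad\|W\|\le2,\qquad I-f(V^TV)\prec_CW, \tag{2.1}
$$

with an absolute constant $C$.

**Lemma 2.2.** *Suppose that*

$$
\|g\|\le2,\quad\|Eg\|\le\eta\le1,\quad I-g\prec_ME,\quad I-\Omega\prec_cX',\quad Xg\Omega\prec_\eta X'.
$$

*Let $E\to E'$ have type $(\beta,a)$, with $a\ge1$ and $\beta(1+M+M\|E\|)\le\eta$. Then $(E;X)\to(E';X')$ has type $(Ca\eta,Ca)$, where $C$ depends only on $c$.*

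**Proof.** By (T2), $I-g\prec_{4a}E'$ and $Eg\prec_{2a\eta}E'$. Take $\Gamma=g\Omega$, and use

$$
I-\Gamma=(I-g)+g(I-\Omega),\qquad E\Gamma=Eg-Eg(I-\Omega).\qquad\square
$$

For invertible $g$, we have two ways to supply $X'$ and $\Omega$ with an absolute constant $c$.

**(A)** If $X$ is an orthogonal projection, take $X'=\operatorname{orth}(g^{-1}Xg)$ and $\Omega=I-X'$. Then $Xg\Omega=0$.

**(B)** Suppose that $X=P_jX$, and that $P_jg^{-1}P_j$ has an inverse of norm at most $2$ on $\operatorname{ran}P_j$. With a polynomial $\rho$-filter, $\rho=4/\eta$, put

$$
V=P_jg^{-1}XgP_j^\perp,\qquad Y'=\tfrac\rho2Vf(V^TV).
$$

Take $X'=(P_j;Y')$ and $\Omega=P_j^\perp f(V^TV)$. The hypotheses follow from (2.1) and $(P_jg^{-1}P_j)Xg\Omega=2Y'/\rho$.

Write $P=(P_1;\dots;P_p)$. Until the proof of Theorem 2.9, the auxiliary projections $Z_j^{(i)}$ below are admitted as inputs of formulas, with size $s_0\ge1$.

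**Lemma 2.3.** *There are constants $a_*,C_0\ge2$, depending only on $p$, and columns $Z^{(0)}=P,Z^{(1)},\dots$ of $p$ orthogonal projections with the following properties.*

1. *Each $Z_j^{(i)}$ equals $\operatorname{orth}(r)$ for an idempotent formula $r$ in $P$, with $\|r\|\le2$ and $s(r)\le C_0^i$. Also $P\prec_{a_*}Z^{(i)}\prec_{C_0^i}P$.*
2. *Fixed formulas in $P$, $Z^{(i)}$ and any row system $Y$ give a row system $Y'$ such that $(Z^{(i)};Y)\to(Z^{(i+1)};Y')$ has type $(\frac12,a_*)$, and $s(Y_j')\le C_0(s_0+\sum_{l\le j}s(Y_l))$.*
3. *For every $M\ge2$, there is a row system $Y$ of size at most $M^{C_0}s_0$ such that $P\to(P;Y)$ has type $(1/M,a_*)$. It uses only $Z^{(i)}$ with $i\le C_0\log M$. Input errors $\delta\le1$ change it by at most $\exp(M^{C_0})\delta$.*

**Proof.** For a column $Q$ of at most $2p$ orthogonal projections, $\|Q\exp(-t\sum Q_l)\|\le t^{-1/2}$. By the symmetric Lie product formula, there is a word $\phi$, with parameters in $(0,1)$, such that $\phi(Q)$ is a positive definite contraction and $\|Q\phi(Q)\|$ is as small as desired. For any column $r$ of idempotents of bounded norm, $I-\phi(r)\prec r$.

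(1) Let $Z_j=\operatorname{orth}(r_j)$. Leave the first entry unchanged, which has type $(0,1)$. For $j>1$, apply Lemma 2.2 with (A), taking

$$
E=Z_{<j},\qquad X=Z_j,\qquad g=\phi(\tilde r_1,\dots,\tilde r_{j-1}).
$$

Here $\tilde r_l$ is a sufficiently accurate approximation of $Z_l$ from (F3). Applying (F3) to $g^{-1}r_jg$ gives the new idempotent, with norm at most $2$.

The second number in the resulting type does not depend on the accuracies. Choose these accuracies from the last entry backwards. Then every initial segment of $Z\to Z'$ has type $(\beta,a)$, where $a=a(p)$ and $\beta\le\frac12$ is as small as desired.

Iterate this fixed map. By (T1), $P\prec Z^{(i)}$ with a constant independent of $i$ and $\beta$. Since $Z_j'=Z_j'g^{-1}Z_jg$, we also have $Z^{(i)}_{\le j}\prec_{C^i}P_{\le j}$.

(2) Continue the same induction through the entries of $Y$, using (B) with $E=(Z;Y_{<j})$ and $X=Y_j$. For $g$, evaluate $\phi$ at the $Z_l$ and at sufficiently accurate approximations (F3) of $\operatorname{orth}(P_l+Y_l)$, $l<j$.

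Because $P\prec Z$, these operators and $E$ dominate each other. Also, $g^{-1}$ is arbitrarily close to a symmetric operator that is at least $I$. Hence (B) applies. The extra entry $P_j$ is removed by (T3) and $P\prec Z'$. Again the accuracies are chosen backwards.

(3) Use induction on the number $j$ of entries, starting with $Y_1=0$. Fix $\phi$ with $\|Q\phi(Q)\|\le1/(4a)$, and put $\phi_i=\phi(Z^{(i)}_{<j})$. If $\beta$ in (1) was chosen small enough, (T2) gives

$$
Z^{(i)}_{<j}\phi_i\prec_{1/2}Z^{(i+1)}_{<j}.
$$

The positive definite contraction $g=\phi_0\cdots\phi_{l-1}\phi_{l-1}\cdots\phi_0$ therefore satisfies

$$
\|P_{<j}g\|\le2^{-l}\sqrt p,\qquad I-g\prec_{C^l}P_{<j},\qquad\|g^{-1}\|\le C^l.
$$

Apply Lemma 2.2 with (B), $X=P_j$ and $l=O(\log M)$. For the earlier entries, use the induction hypothesis with a fixed power of $M$.

There are $O(\log M)$ conjugations and one filter of degree $M^{O(1)}$. The resulting polynomial has size and degree $M^{O(1)}$, and its coefficients have absolute sum $\exp(M^{O(1)})$. This proves both remaining bounds. $\square$

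### 2.3. Commuting projections and random thresholds

Lemma 2.3 pays a large power of the gain. To reduce this power, we first work with projections that have been rounded so that they commute. Rounding is discontinuous, so we also need a way to soften it.

For $0\le\vartheta\le\pi/2$, define

$$
\psi_\tau(\sin^2\vartheta)=
\begin{cases}
\vartheta/(\sin\vartheta\cos\vartheta),&\sin^2\vartheta\le\tau,\\
(\vartheta-\pi/2)/(\sin\vartheta\cos\vartheta),&\sin^2\vartheta>\tau,
\end{cases}
$$

using limits at the endpoints. A *sharp gate* maps an operator $0\le\Delta\le I$ to $\psi_\tau(\Delta)$. Each gate has its own independent threshold $\tau$, uniform on a fixed compact interval in $(0,1)$.

To *soften* a gate, divide this interval into $N$ equal half-open cells, where $N$ is a power of $2$. Replace $\psi_\tau$ by a polynomial that depends only on the cell containing $\tau$. Choose it to be within $1/N$ of $\psi_\tau$ outside that cell, and bounded on $[0,1]$ independently of $N$.

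An *expression* is obtained from bounded operators, which do not depend on the thresholds, by a fixed finite sequence of operations. The operations allowed are linear combinations, products, transposes, continuous functions of symmetric operators, and gates. This includes uniformly bounded inverses and exponentials of symmetric or skew operators. The norm of an expression is bounded independently of the softening.

**Lemma 2.4.** *Given finitely many expressions $F$ and $\delta>0$, the gates can be softened so that*

$$
\mathbb E\|(F^{\rm soft}-F^{\rm sharp})u\|^2\le\delta\|u\|^2
$$

*for every $u$ that does not depend on the thresholds.*

**Proof.** Soften the gates one at a time, from the last to the first, and condition on all other thresholds. The later gates then range over finitely many polynomials. By Weierstrass approximation, it suffices to treat

$$
v_l=X_l\psi_\tau(\Delta)X_{l-1}\cdots\psi_\tau(\Delta)X_0u,
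$$

where $\Delta$, the contractions $X_i$ and the unit vector $u$ do not depend on $\tau$.

Let $\Xi_N$ be the spectral projection of $\Delta$ for the cell containing $\tau$. Let $\mu_l(N)$ be the supremum of $(\mathbb E\|\Xi_Nv_l\|^2)^{1/2}$ over all these data. By telescoping, softening changes $v_l$ in $L^2$ by at most $C_l\sum_{i<l}(\mu_i(N)+1/N)$.

Now soften with $N'<N$ cells. Conditional on the coarse cell, the softened vector is fixed, while $\Xi_N$ is uniform among $N/N'$ mutually orthogonal projections. Hence

$$
\mu_l(N)\le C_l\sum_{i<l}\big(\mu_i(N')+1/N'\big)+C_l\sqrt{N'/N}.
$$

Letting first $N$ and then $N'$ tend to infinity proves $\mu_l(N)\to0$ by induction on $l$. $\square$

Let $E=(Z;Y_{<j})$, where $P\prec_{a_*}Z$. Call an expression $X$ *regular over $E$* if:

- $X=SE$ and $X^T=S'E$ for expressions $S,S'$, with sharp as well as soft gates;
- for each fixed softening and each $\eta>0$, a formula $\tilde X$ in $P$ and $E$ satisfies $X-\tilde X\prec_\eta E$ and $(X-\tilde X)^T\prec_\eta E$.

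The entries of $P$ and $E$ are regular, since $Y_i^T=Y_i^TP_i$. Linear combinations, transposes and commutators preserve regularity.

So do the operations $Vq(V^TV)$ in (F2) and $q(\Delta)$ times a corner in (F3), when $q$ is continuous or a gate and $\{r,r'\}$ is closed under transposition. Indeed, the result and its transpose each have a regular right factor, and a continuous $q$ can be approximated uniformly by polynomials. Finally, $e^MXe^{-M}$ is regular for regular $X$ and regular symmetric or skew $M$, by the series $\sum\operatorname{ad}_M^lX/l!$.

A *frame* is a column $\mathbf B=(B_1;\dots;B_k)$ of commuting orthogonal projections. For $z\in\{0,1\}^k$, let $\Pi_{(z)}$ project onto the joint eigenspace with eigenvalues $z$. Let $\Pi$ project onto the joint kernel.

Statements about frames refer to sharp gates. **In these statements, every coefficient hidden in $\prec$ or in a type is an expression**, as the proofs show. With soft gates, the same constructions give orthogonal projections that need not commute.

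**Lemma 2.5.** *Let $\mathbf B$ be a frame with $k$ members, let $Q$ be a column of $m$ orthogonal projections, and let $\theta>0$. There are orthogonal expressions $U_i$ such that the $U_iQ_iU_i^T$ extend $\mathbf B$ to a frame. Its kernel projection $\Pi'$ satisfies*

$$
\|Q\Pi'\|\le\theta,\qquad U_i-I,\ \ U_i^T-I,\ \ I-\Pi'\ \prec_C(\mathbf B;Q),
$$

*where $C=C(k,m,\theta)$. For regular data, each $U_i$ is a product of exponentials of regular skew operators.*

**Proof.** For two orthogonal projections $B$ and $Q$, put

$$
\Delta=(B-Q)^2,\qquad U=\exp\big(\psi_\tau(\Delta)[B,Q]\big).
$$

The space splits into invariant lines and planes [16]. On a line, $U=I$. On a plane where the two ranges form the angle $\vartheta$, the operator $U$ changes this angle to $0$ if $\sin^2\vartheta\le\tau$, and to $\pi/2$ otherwise. Thus

$$
\hat Q=UQU^T=B+(I-2B)\mathbf 1_{(\tau,1]}(\Delta).
$$

This projection commutes with $B$, and with everything that commutes with both $B$ and $Q$. Also $U-I$, $U^T-I$ and $\hat Q$ are $\prec(B;Q)$. For $Bv=0$,

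$$
\|Qv\|^2=\langle v,\Delta v\rangle\le\tau\|v\|^2+\|\hat Qv\|^2.
$$

Round $Q_1$ successively against all members of the frame, and append it. Do the same with $Q_2,\dots,Q_m$. Choose the threshold intervals so that the thresholds sum to at most $\theta^2$. $\square$

The *label* of a frame is $\Lambda=\sum_i3^{-i}B_i$. The numbers $w(\zeta)=\sum_i3^{-i}\zeta_i$, for $\zeta\in\{-1,0,1\}^k$, are distinct. List the nonzero vectors of $\{0,1\}^k$ as $z_1,\dots,z_m$, where $m=2^k-1$, in decreasing order of $w$.

Let $\ell_i$ be the interpolation polynomial equal to $1$ at $w(z_i)$ and to $0$ at all other $w(\zeta)$. Then

$$
\ell_i(\operatorname{ad}_\Lambda)X=\sum_z\Pi_{(z+z_i)}X\Pi_{(z)},
$$

summed over $z$ with $z+z_i\in\{0,1\}^k$. We say that such an operator has *weight* $z_i$.

The next two lemmas share an elimination process. Given $B$-rows $H_1,\dots,H_m$ and a $\rho$-filter $f$, put $\Phi_0=\Psi_0=I$ and

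$$
\begin{aligned}
V_i&=\Psi_{i-1}^TH_i\Phi_{i-1},&W_i&=\rho V_if(V_i^TV_i),\\
\Phi_i&=\Phi_{i-1}f(V_i^TV_i),&\Psi_i&=\Psi_{i-1}f(V_iV_i^T).
\end{aligned} \tag{2.2}
$$

By (2.1) and telescoping,

$$
I-\Phi_i,\ \ I-\Phi_i^T\ \prec_{C(k)}(W_1;\dots;W_i). \tag{2.3}
$$

Suppose that each $H_i$ has weight $z_i$. Then so does $V_i$, and $\Phi_i,\Psi_i$ commute with the frame. For $l<i$, we cannot have $z_i=z+z_l$ with $z\ge0$, so $V_l^T\Pi_{(z_i)}=0$. Thus $\Psi_{i-1}$ and its transpose act as the identity on $\operatorname{ran}\Pi_{(z_i)}$. Writing $y_i=H_i\Pi$ and $d_i=W_i\Pi$, we obtain

$$
V_i\Pi=y_i\Phi_{i-1},\qquad d_i=\rho\,y_i\Phi_i. \tag{2.4}
$$

**Lemma 2.6.** *Let $B$ belong to a frame with $k$ members. Let $Y$ be a $B$-row with $\|Y\|\le1$, put $y=Y\Pi$, and let $n\ge2$. The frame has an extension by $2^k-1$ members whose kernel projection satisfies*

$$
\Pi-\Pi'\prec_{Cn}y,\qquad y\Pi'\prec_Cy,\qquad\|y\Pi'\|\le C/n.
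$$

*Here $C$ depends only on $k$. For regular data, the new members are regular.*

**Proof.** Apply (2.2) with $f=f_n$ and $H_i=B\,(\ell_i(\operatorname{ad}_\Lambda)Y)\,B^\perp$. Then $y_i=\Pi_{(z_i)}y$ and $y=\sum_iy_i$.

Let $M_i$ be the operator $M_h$ of (F2) for $V_i$ and $h=\log f_n$. The multiplications defining the $V_i$ are conjugations by the $e^{M_i}$, so they preserve regularity. Put

$$
G=e^{-M_1}\cdots e^{-M_m},\qquad\Phi=\Phi_m.
$$

Then $G$ commutes with the frame, $G\Pi=\Phi\Pi$, and $\|\Phi\|\le1$. By (2.4), $\|y\Phi\|\le\sqrt m/n$.

Since $f_n(V_i^TV_i)^{-1}-I\prec_1nV_i$, we have

$$
(\Phi_i^{-1}-\Phi_{i-1}^{-1})\Pi\prec_1nV_i\Phi_{i-1}^{-1}\Pi=ny_i.
$$

Consequently

$$
(\Phi_i^{-1}-I)\Pi\prec_{Cn}y,\qquad d_i=ny_i+d_i(I-\Phi_i^{-1})\Pi\prec_{Cn}y. \tag{2.5}
$$

Let $Q_i=\operatorname{orth}(B+W_i)$, so that $Q_i\Pi\prec_1d_i\prec_2Q_i\Pi$. Apply Lemma 2.5 to these projections, with $\theta$ small in terms of $k$. By (2.3) and (2.5), the resulting kernel projection $\Pi''$ satisfies

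$$
\|(I-\Phi)\Pi''\|\le\tfrac12,\qquad\Pi-\Pi''\prec_{Cn}y. \tag{2.6}
$$

We next move this kernel to $\mathcal V=\Phi\operatorname{ran}\Pi''$. For the added members $B_i''$, put $\tilde Q_i=\operatorname{orth}(GB_i''G^{-1})$. Their common kernel in $\operatorname{ran}\Pi$ is $\mathcal V$. For $v\in\operatorname{ran}\Pi$,

$$
\operatorname{dist}(v,\mathcal V)\le\|G\|\sum_i\|B_i''G^{-1}v\|\le\|G\|\|G^{-1}\|\sum_i\|\tilde Q_iv\|.
$$

Apply Lemma 2.5 to the original frame and $\tilde Q$, with $\theta$ small in terms of $k$ and $n$. The new joint kernel contains $\mathcal V$, and all its unit vectors have distance less than $1$ from $\mathcal V$. It therefore equals $\mathcal V$.

By (2.6), $\|y\Pi'\|\le2\|y\Phi\|\le C/n$. Put $\Sigma=\Phi^{-1}\Pi-\Pi''$. By (2.5) and (2.6), $\Sigma\prec_{Cn}y$. The other two assertions follow from

$$
\Pi-\Pi'=(\Pi-\Pi')\Phi\Sigma,\qquad y-y\Pi'=(y\Phi-y\Pi'\Phi)\Sigma.\qquad\square
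$$

### 2.4. Fast amplification

The next lemma amplifies one row at almost linear cost. Its second assertion holds even when the label does not come from a frame. This is what allows us to soften the gates.

**Lemma 2.7.** *Fix $k$ and $K$, put $m=2^k-1$, and let $R$ be sufficiently large. There is a formula $Y'=\mathcal A(Y,\Lambda)$ with the following properties. Let $B$ be an orthogonal projection and $Y$ a $B$-row. Let $\Lambda$ be symmetric and commute with $B$, and suppose that $\|Y\|,\|\Lambda\|\le1$.*

1. *$Y'$ is a $B$-row, $\|Y'\|\le1$, and $s(Y')\le R^{K+m}(s(Y)+s(\Lambda))$.*
2. *For all $v$, $\|Yv\|\le R^{2m+1}(\|Y'v\|+\|\Lambda v\|)$.*
3. *If $\Lambda$ is the label of a frame with $k$ members that contains $B$, then $Y\Pi\to Y'\Pi$ has type $(R^{-K}\log^4R,\ \log^4R)$.*

**Proof.** Constants may depend on $k$ and $K$, and $\tilde O$ also hides powers of $\log R$. Define

$$
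\gamma_i(t)=\ell_i(t)\big(1-(t-w(z_i))^2/9\big)^{\lceil\log^2R\rceil},\qquad
\mathcal C_i=\gamma_i(\operatorname{ad}_\Lambda),\qquad\chi_i=\gamma_i(\Lambda).
$$

A polynomial $q(t,t')$ of degree $d$, evaluated at left and right multiplication by $\Lambda$, has norm at most $2(d+1)\max_{[-1,1]^2}|q|$. To see this, expand it in Chebyshev polynomials of $t$. Applying the bound to $\gamma_i(t-t')$ and to $(\gamma_i(t-t')-\gamma_i(t))/t'$ gives

$$
\|\mathcal C_i\|=O(\log^2R),\qquad \mathcal C_iX-\chi_iX\prec_{\tilde O(\|X\|)}\Lambda. \tag{2.7}
$$

Start with $X_i^0=Y$ for $1\le i\le m$. At each level $h=0,\dots,K-1$, apply (2.2) to $H_i=\mathcal C_iX_i^h$, using a polynomial $R$-filter with $L=\log^5R$. Then put

$$
X_i^{h+1}=X_i^h+\mathcal C_i\big(\Psi_{i-1}W_i\Phi_{i-1}^T\big). \tag{2.8}
$$

The output is

$$
Y'=(\log R)^{-3}\Big(Y+\sum_i(X_i^K-Y)\Big). \tag{2.9}
$$

(1) By induction, $\|X_i^h\|=O(\log^2R)$, $\|V_i\|=O(\log^4R)\le L$ and $\|W_i\|\le2$. All these operators are $B$-rows, and $\|Y'\|\le1$.

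Measure sizes in units of $s(Y)+s(\Lambda)$. By (F2), induction on $h$ and $i$ shows that $X_i^h$ and $V_i$ at level $h$ have size $\tilde O(R^{h+i-1})$. The operator $W_i$ and the filter operators formed from $V_i$ have size $\tilde O(R^{h+i})$. Hence the output has size $\tilde O(R^{K+m-1})$.

(2) Let $\Xi_i$ be the spectral projection of $\Lambda$ for $|t-w(z_i)|<3^{-k}/2$. These projections are mutually orthogonal. Moreover $\|\chi_i(I-\Xi_i)\|\le\delta$, where $\delta$ decreases faster than every power of $R$.

By (2.3) and (2.7), all $X_i^h,V_i,W_i$ are $\prec_{R^{O(1)}}(Y;\Lambda)$. Fix $v$ and put

$$
\eta=\|Y'v\|+\|\Lambda v\|+\sqrt\delta\,\|Yv\|.
$$

The increment in (2.8), applied to $v$, has a component of norm $\tilde O(\eta)$ outside $\operatorname{ran}\Xi_i$. So (2.9) gives

$$
\Xi_iX_i^Kv=\tilde O(\eta),\qquad\Big(I-\sum_i\Xi_i\Big)Yv=\tilde O(\eta). \tag{2.10}
$$

Let $\eta_i$ be the maximum of $\eta$ and of the $\|W_lv\|$ with $l<i$, over all levels. Put $a^h=\Xi_iX_i^hv$. By (2.3) and (2.7),

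$$
V_iv=\Psi_{i-1}^T\chi_ia^h+\tilde O(\eta_i).
$$

Since $W_i=Rf(V_iV_i^T)V_i$, it follows that

$$
a^{h+1}=\Big(I+R\,\Xi_i\chi_i\Psi_{i-1}f(V_iV_i^T)\Psi_{i-1}^T\chi_i\Xi_i\Big)a^h+\tilde O(R\eta_i).
$$

The operator in parentheses is symmetric and at least $I$. Thus $\|a^h\|\le\|a^{h+1}\|+\tilde O(R\eta_i)$.

Going backwards from (2.10), we get $a^h=\tilde O(R\eta_i)$ at every level. Hence $\eta_{i+1}=\tilde O(R^2\eta_i)$. As $a^0=\Xi_iYv$, we conclude that $\|Yv\|=\tilde O(R^{2m}\eta)$. Absorbing the term containing $\sqrt\delta$ proves (2).

(3) Now $\mathcal C_i$ extracts exactly the weight $z_i$. By (2.4), one level replaces $y_i=H_i\Pi$ by

$$
y_i^+=y_i+d_i\Phi_{i-1}^T.
$$

In particular, these operators remain bounded by a constant. Up to terms $\prec(d_1;\dots;d_{i-1})$, the right-hand side equals

$$
V_i\Pi+d_i=\big(I+(Rf(V_iV_i^T))^{-1}\big)d_i.
$$

Induction on $i$ gives $d\prec y^+$ for the corresponding columns. Also, (2.1), (2.3) and (2.4) give $(I-\Phi_m)\Pi\prec d$ and $Ry_i\Phi_m\prec d$.

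Taking $\Gamma=I-(I-\Phi_m)\Pi$ shows that one level has type $(C/R,C)$. The $y_i$ have orthogonal ranges, so their column may be identified with their sum. Now use (T1), and then (T3) for the normalization in (2.9). $\square$

**Lemma 2.8.** *There are $N_0,c\ge2$, depending only on $p$, with the following property. For every integer $K\ge3$, there are constants $\Theta\ge2$, $a$, $N$ and a random choice among finitely many tuples of formulas $Y\mapsto Y'$.*

*For every column $Z$ of $p$ orthogonal projections with $P\prec_{a_*}Z$, these formulas map row systems to row systems. With $\mathcal E=(Z;Y)$ and $\mathcal E'=(Z;Y')$:*

1. *$s(Y_j')\le\Theta^{K+c}s(Y_j)+N\big(s_0+\sum_{i<j}s(Y_i)\big)$.*
2. *Always, $\mathcal E\prec_{\Theta^c}\mathcal E'$.*
3. *If $Z\to\mathcal E$ has type $(1/N_0,4a_*)$, then for every $e$,*
$$
\big(\mathbb E|e|_{\mathcal E'}^2\big)^{1/2}\le\Theta^{2-K}|e|_{\mathcal E}+a\|e\|.
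$$

**Proof.** *Construction.* Apply Lemma 2.5 to the empty frame and $P$, with $\theta=1$. This gives projections $B_j=U_jP_jU_j^T$. For any row system, put $\hat Y_j=U_jY_jU_j^T$. Since $U_j^{\pm1}-I\prec Z$,

$$
(Z;Y)\prec_{C_1}(Z;\hat Y)\prec_{C_1}(Z;Y),\qquad C_1=C_1(p). \tag{2.11}
$$

Extend this frame by applying Lemma 2.5 to $Z$, with $\theta=1/(16a_*C_1)$. The resulting frame $\mathbf B^0$ has a kernel projection $\Pi_0$ with

$$
\|Z\Pi_0\|\le\theta,\qquad I-\Pi_0\prec_{C(p)}Z. \tag{2.12}
$$

Put $n=R^K$. One *round* is defined as follows. For $j=1,\dots,p$, obtain $\mathbf B^j$ from $\mathbf B^{j-1}$ and $\hat Y_j$ by Lemma 2.6, and call its kernel projection $\Pi_j$. Let $\Lambda_j$ be the label of $U_j^T\mathbf B^{j-1}U_j$, with its two corners relative to $P_j$ removed. For sharp gates these corners already vanish. Then replace every $Y_j$ by

$$
Y_j^+=\mathcal A(Y_j,\Lambda_j).
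$$

The label $\Lambda_j$ is regular over $(Z;Y_{<j})$ and has norm at most $\frac12$. The numbers of frame members depend only on $p$. Let $m$ be the largest value of $2^k-1$ that occurs.

Fix a large $R$, and perform $J$ rounds, all starting from the same $\mathbf B^0$. Call the result $Y'$, and put $\Theta=R^J$.

*The bound in (2).* Regularity gives $\Lambda_j\prec(Z;Y_{<j})$, with a constant independent of $J$ and of the softening. By Lemma 2.7(2), the vector

$$
(\|Zv\|,\|Y_1v\|,\dots,\|Y_pv\|)
$$

is bounded entrywise by a fixed lower triangular matrix times its value after one round. The diagonal entries are at most $R^{2m+1}$. Therefore, for large $J$ and every softening,

$$
\mathcal E\prec_\lambda\mathcal E',\qquad\lambda=C_RJ^pR^{(2m+1)J}\le\Theta^{2m+2}. \tag{2.13}
$$

*Sharp gates.* Lemmas 2.6 and 2.7(3), together with (T2), give

$$
\Pi_{j-1}-\Pi_j\prec\hat Y_j^+\Pi_{j-1},\qquad n\hat Y_j\Pi_j\prec\hat Y_j^+\Pi_{j-1},
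$$

with constants $\tilde O(1)$. Since

$$
\hat Y_j^+\Pi_{j-1}=\hat Y_j^+\Pi_0-\hat Y_j^+(\Pi_0-\Pi_{j-1}),
$$

induction gives $\Pi_0-\Pi_j\prec\hat Y^+\Pi_0$. Consequently

$$
n\hat Y_j\Pi_p\prec\hat Y_j^+\Pi_p\prec\hat Y^+\Pi_0.
$$

Take $\Gamma=I-\Pi_0+\Pi_p$. For large $R$, the passage $\hat Y\Pi_0\to\hat Y^+\Pi_0$ has type $(R^{1-K},R)$. By (T1), $\hat Y\Pi_0\to\hat Y'\Pi_0$ has type $(\Theta^{1-K},2R)$.

Now assume the hypothesis in (3). It supplies $\Gamma_0$ with

$$
Z\Gamma_0\prec_{1/N_0}\mathcal E,\qquad I-\Gamma_0\prec_{4a_*}\mathcal E,
$$

and none of these operators or coefficients depends on the thresholds. By (2.12), $Z\Pi_0=S_0Z$ with $\|S_0\|\le C_2(p)$. Hence

$$
Z\Pi_0=S_0Z\Gamma_0\Pi_0+Z\Pi_0(I-\Gamma_0)\Pi_0\ \prec_{C_2/N_0+4a_*\theta}\ \mathcal E\Pi_0.
$$

Choose $N_0\ge4C_1C_2$. By (2.11), $Z\Pi_0\prec_{1/2}(Z\Pi_0;\hat Y\Pi_0)$. A Neumann series gives $Z\Pi_0\prec_1\hat Y\Pi_0$, and thus $\mathcal E\Pi_0\prec\hat Y\Pi_0$.

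Both $\hat Y'\Pi_0$ and $I-\Pi_0$ are $\prec\mathcal E'$. Writing $\mathcal E=\mathcal E\Pi_0+\mathcal E(I-\Pi_0)$ and using (T2), we find that

$$
\mathcal E\to\mathcal E'^{\,\rm sharp}\quad\text{has type}\quad(C\Theta^{1-K},CR), \tag{2.14}
$$

where $C=C(p)$. Fix $J$ large enough for (2.13) and for $\Theta\ge4C$.

*Soft gates.* Let $e=\mathcal E^Tu$ with $\|u\|=|e|_{\mathcal E}$. By (2.14), there is an expression $F$ such that $u'=F^{\rm sharp}u$ satisfies

$$
(\mathcal E'^{\,\rm sharp})^Tu'=e,\qquad\|u'\|\le C\Theta^{1-K}\|u\|+CR\|e\|.
$$

By regularity, $\mathcal E'=T\mathcal E$ for an expression $T$, with sharp or soft gates. Therefore

$$
e=(\mathcal E'^{\,\rm soft})^Tu'+\mathcal E^T(T^{\rm sharp}-T^{\rm soft})^Tu'.
$$

By (2.13),

$$
|e|_{\mathcal E'^{\,\rm soft}}\le\|u'\|+\lambda\big\|(T^{\rm sharp}-T^{\rm soft})^TF^{\rm sharp}u\big\|.
$$

The last vector equals

$$
\big((T^TF)^{\rm sharp}-(T^TF)^{\rm soft}\big)u+(T^{\rm soft})^T\big(F^{\rm soft}-F^{\rm sharp}\big)u.
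$$

Lemma 2.4 makes its $L^2$ norm an arbitrarily small multiple of $\|u\|$. We obtain the estimate in (3) with $2C\Theta^{1-K}$ as its first coefficient.

*Passage to formulas.* There are finitely many softenings. For each one, use regularity to replace the labels by formulas in $P$, $Z$ and the earlier rows. Symmetrize these formulas and remove their corners, so that Lemma 2.7(1) still applies.

Make the replacements from the last round to the first. At each stage the later rounds are fixed polynomials. Hence the total change of $Y'$ can be made $\prec_{1/(2\lambda)}\mathcal E$. By (2.13), the resulting column satisfies $\mathcal E'^{\,\rm soft}\prec_2\mathcal E'$.

This proves (2) and (3), with $c=2m+3$. The formula for $\Lambda_j$ does not involve $Y_j,\dots,Y_p$, so $J$ applications of Lemma 2.7(1) prove (1). $\square$

### 2.5. The convergence rate

**Theorem 2.9.** *For every $p\ge2$ and $\varepsilon>0$, there is a constant $C_{p,\varepsilon}$ with the following property. For each $\kappa\ge1$, there is a random word $\mathcal W$, taking finitely many values and having at most $C_{p,\varepsilon}\kappa^{1/2+\varepsilon}$ factors, such that*

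$$
\mathbb E\|\mathcal We\|^2\le\tfrac12\|e\|^2
$$

*for all $e$ and all orthogonal projections with $\sum_{j=1}^pP_j\ge\kappa^{-1}I$. The distribution of its indices and parameters depends only on $p$, $\varepsilon$ and $\kappa$.*

**Proof.** Fix $K\ge3$ and take the constants of Lemma 2.8. A *cycle* consists of one application of that lemma, with fresh randomness, followed by

$$
w=\lceil\log_2(2\Theta^c)\rceil
$$

applications of Lemma 2.3(2). These $w$ applications together have type $(2^{-w},2a_*)$. Also $C_0^w\le\Theta^{c_1}$ for some $c_1=c_1(p)\ge1$.

Let $l\ge1$ be the least integer with $\Theta^{(K-2)l}\ge\sqrt\kappa$, and put $M=N_0\Theta^{c_1l}$. Start from $\mathcal E=(P;Y)$ given by Lemma 2.3(3), and perform $l$ cycles.

*Gain.* Before every cycle, $P\to\mathcal E$ has type $(1/M,4a_*)$. This holds initially. By Lemma 2.8(2), (T3) and (T1), a cycle changes this type to

$$
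\big(2^{-w}\Theta^c/M,\ \ 2a_*+2^{-w}\Theta^c\,4a_*\big),
$$

which is no worse. Moreover, $Z\prec_{M/N_0}P$ throughout. By (T2), the hypothesis of Lemma 2.8(3) holds in every cycle, for every outcome of the earlier random choices.

Initially $|e|_{\mathcal E}\le|e|_P\le\sqrt\kappa\|e\|$. Use Lemma 2.8(3) conditionally in each cycle, followed by (T4) and Minkowski's inequality. The final column satisfies

$$
\big(\mathbb E|e|_{\mathcal E}^2\big)^{1/2}\le\big(1+2a+4a_*\big)\|e\|.
$$

Since $\|e\|^2\le|e|_{\mathcal E}\|\mathcal Ee\|$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\|\mathcal Ee\|^2\ge c_2\|e\|^2,\qquad c_2=c_2(p,K)>0. \tag{2.15}
$$

*Contraction.* For the final rows, put $T_j=P_j+Y_j^TY_j$. Then $0\le T_j\le I$, and

$$
I-T_j=P_j^\perp(I-Y_j^T)(I+Y_j)P_j^\perp. \tag{2.16}
$$

Let $e_0=e$ and $e_j=(I-T_j)e_{j-1}$. We have

$$
\|e_{j-1}\|^2-\|e_j\|^2\ge\|T_j^{1/2}e_{j-1}\|^2\ge\|e_j-e_{j-1}\|^2.
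$$

Hence $\|T_j^{1/2}e\|^2\le p(\|e\|^2-\|e_p\|^2)$. Since $Z\prec_MP$, also $\|\mathcal Ee\|^2\le M^2\sum_j\|T_j^{1/2}e\|^2$. By (2.15),

$$
\mathbb E\|e_p\|^2\le\Big(1-\frac{c_2}{p^2M^2}\Big)\|e\|^2. \tag{2.17}
$$

*Length.* The sizes of the $Y_j$ obey a fixed lower triangular recurrence, with diagonal entries at most $\Theta^{K+c+c_1}$. Therefore

$$
s(Y_j)\le C\,l^p\,\Theta^{(K+c+c_1)l}M^{C_0}s_0.
$$

It remains to replace the inputs $Z_j^{(i)}$ by formulas in $P$. Below, the exponents $O(1)$ depend only on $p$.

The cycles are polynomial maps from a finite set, evaluated along a bounded trajectory. Together with Lemma 2.3(3), this shows that sufficiently small input errors grow by at most $C^l\exp(M^{C_0})$. We need final errors that are a small multiple of $M^{-2}$. The required accuracy $\delta$ therefore satisfies $\log(1/\delta)\le CM^{O(1)}$. By Lemma 2.3(1) and (F3), we can take $s_0\le CM^{O(1)}$.

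Lemma 2.1, its transposed version and (2.16) now give a word satisfying (2.17) with $c_2/2$ in place of $c_2$. Concatenating $O(M^2)$ independent copies halves the expected squared error. The total length is at most

$$
C\Theta^{(K+c_3)l}\le C'\kappa^{(K+c_3)/(2K-4)},
$$

where $c_3$ depends only on $p$. Choose $K$ so large that this exponent is at most $\frac12+\varepsilon$. $\square$

**Corollary 2.10.** *Fix $p$, $\varepsilon$ and $\kappa$. In exact arithmetic, the following hold for all systems (1.1) with $\lambda_{\min}(D^{-1}A)\ge1/\kappa$.*

1. *With suitable random parameters, $C_{p,\varepsilon}\kappa^{1/2+\varepsilon}\lceil\log_2(1/\delta)\rceil$ GSSOR steps reduce the expected squared $A$-norm error by the factor $\delta\in(0,1)$.*
2. *One deterministic parameter sequence has asymptotic convergence factor at most $1-c_{p,\varepsilon}\kappa^{-1/2-\varepsilon}$ per step on all these systems, where $c_{p,\varepsilon}>0$.*

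**Proof.** Pad the words of Theorem 2.9 with zero parameters to a common length $N$. Independent repetitions prove (1).

For (2), the strong law of large numbers supplies one sequence of these words with the following property. For every $t$, when the sequence is divided into consecutive groups of $t$ words, each possible group occurs with frequency equal to its probability.

For a matrix of order $d$, we have $\mathbb E\|\mathcal W_t\cdots\mathcal W_1\|^2\le d\,2^{-t}$. By submultiplicativity and Jensen's inequality, the chosen sequence has asymptotic factor at most $(d\,2^{-t})^{1/(2tN)}$. Letting $t\to\infty$ gives $2^{-1/(2N)}$. $\square$

**Remark 2.11.** All auxiliary operators above serve only to determine scalar parameters. The iteration itself performs nothing but (1.2). However, we give no useful bound on the parameters, the intermediate errors or $C_{p,\varepsilon}$. We also leave open whether the factor $\kappa^\varepsilon$ can be removed, and whether Theorem 2.9 holds with a deterministic word.

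## 3. Examples

The constants are too large for numerical experiments, so we give two analytical examples. The first uses the classical Chebyshev argument to show that the exponent $1/2$ cannot be lowered.

**Example 3.1.** Let $\kappa\ge4$, and take scalar blocks with

$$
A=\begin{pmatrix}1&\cos\vartheta\\ \cos\vartheta&1\end{pmatrix}\oplus I_{p-2},\qquad 0<\vartheta\le\pi/2.
$$

Put $t=\sin^2\vartheta$. Then $\lambda_{\min}(D^{-1}A)=1-\cos\vartheta\ge t/2$. In an $A$-orthonormal basis of the first two coordinates, $P_1$ and $P_2$ project onto $(1,0)^T$ and $(\cos\vartheta,\sin\vartheta)^T$.

Consider any random product of at most $N$ relaxations whose distribution does not depend on $\vartheta$, and which satisfies the estimate of Theorem 2.9. Its expected $(2,2)$ entry is a polynomial $q(t)$ of degree at most $N$. We have $q(0)=1$ and $|q|\le2^{-1/2}$ on $[2/\kappa,1]$. The extremal property of Chebyshev polynomials gives

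$$
\cosh\big(2N\operatorname{artanh}\sqrt{2/\kappa}\,\big)\ge\sqrt2.
$$

Thus $N\ge c\sqrt\kappa$. Together with Theorem 2.9, this shows that the infimum of the attainable exponents is exactly $1/2$ for every fixed $p\ge2$, when the parameter distribution may depend on the matrix only through $\kappa$.

**Example 3.2.** Theorem 2.9 does not require the ranges of the $P_j$ to form a direct sum. It therefore applies to the multiplicative Schwarz method with $p$ overlapping subspaces and exact local solves. There, $\sum_jP_j$ is the additive Schwarz operator.

It also applies to the block Kaczmarz method for any nonsingular system, including an augmented one, whose rows are divided into $p$ groups. There, $P_j$ is the orthogonal projection onto the span of group $j$.

In both cases, suppose that $\sum_jP_j\ge\kappa^{-1}I$. Then $C_{p,\varepsilon}\kappa^{1/2+\varepsilon}$ relaxed projections, with the parameters of Theorem 2.9, halve the expected squared error in exact arithmetic.
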